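# On the Stability of Upside-Down Reinforcement Learning in the Presence of Irrelevant Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic Upside-Down Reinforcement Learning (eUDRL) is optimal in deterministic environments and, under additional hypotheses, is known to remain nearly optimal when the transition kernel is slightly perturbed. We ask what happens if the state also contains a *distractor*: an observed Markov chain that has no bearing on the task. After any finite number of iterations the distractor is harmless. Asymptotically it is not, and we determine the damage exactly. For every distractor and every horizon $N$, the fraction of the optimal objective that eUDRL is guaranteed to retain under vanishing perturbations equals the probability of the least likely sequence of $N-1$ distractor transitions. A fair coin tossed at every step thus lowers the guarantee from $1$ to $2^{1-N}$. We also construct an environment, with all commands feasible, in which eUDRL learns from every positive initial policy to ignore its command and obey a die. For suitable initial policies arbitrarily close to uniform, this happens even if the perturbation is independent of the die.

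## 1 Introduction

Several reinforcement learning algorithms work by imitating their own past. They collect episodes, relabel each with the outcome it achieved, and fit a command-conditioned policy to the result. Upside-Down Reinforcement Learning (Schmidhuber, 2019; Srivastava et al., 2019), Goal-Conditioned Supervised Learning (Ghosh et al., 2021) and Online Decision Transformers (Zheng et al., 2022) all follow this scheme. Štrupl et al. (2025) analyze them through a common recursion, eUDRL. They show that it is optimal at deterministic kernels and that its goal-reaching objective is continuous there after any finite number of iterations. Continuity survives the limit of infinitely many iterations if all critical states can occur initially, or if the optimal policy is unique.

This theory requires the *entire state* to evolve almost deterministically. A precise robot whose camera also sees a flickering screen is not covered, because a single fair coin in the state puts the kernel at distance at least $1$ from every deterministic kernel. One might regard this as a technicality. The known failures of these algorithms come from mistaking luck for skill (Paster et al., 2022; Štrupl et al., 2022a), and a coin that affects nothing cannot make an agent lucky. We therefore ask two questions. *1)* Does the stability of eUDRL survive the addition of irrelevant randomness? *2)* If not, how much can be lost?

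At a finite number of iterations the intuition is correct, and optimality and continuity both persist. In the limit it fails for every distractor that is not itself deterministic. Let $\omega_N(T)$ be the smallest positive probability of a sequence of $N-1$ transitions of the distractor $T$. Our main result is

$$
\inf\ \liminf_{\lambda\to\lambda_0}\ \liminf_{n\to\infty}\ \frac{J_n}{J^*}\;=\;\omega_N(T).
$$

Here $\lambda_0$ is a deterministic environment running alongside $T$, and $J^*$ is its optimal objective. The quantity $J_n$ is the objective after $n$ iterations under the perturbed kernel $\lambda$. The infimum is over deterministic environments, command distributions and positive initial policies.

The mechanism is as follows. On a route that has fallen out of use, rare accidents dominate the data and corrupt the policy. In a deterministic environment, any episode that draws the agent back to the route also shows it how to finish. With a distractor, such an episode shows how to finish only for the distractor values that it encountered. The agent returns, meets other values, and fails.

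The matching example for a general distractor uses infeasible auxiliary commands and an oscillating policy. A second construction shows that collapse requires neither. As in Štrupl et al. (2025), all environments are finite and all updates are exact.

### 1.1 Outline

Section 2 fixes the setting. Section 3 treats finitely many iterations and gives conditions for asymptotic stability. Section 4 proves the lower bound $\omega_N(T)$, and Section 5 shows that it is attained. Section 6 exhibits the collapse with feasible commands. Section 7 reviews related work and Section 8 concludes.

## 2 Background

### 2.1 The eUDRL Recursion

Let $\mathcal S,\mathcal A,\mathcal G$ be finite sets of states, actions and goals, with a goal map $\rho:\mathcal S\to\mathcal G$ and a transition kernel $\lambda$. An *extended state* $\bar s=(s,h,g)$ consists of a state, a remaining horizon $h\in\{1,\dots,N\}$ and a commanded goal. An episode starts from an extended state drawn from a fixed distribution $\bar\mu$ and follows a policy $\pi(a\mid s,h,g)$ until the horizon runs out. The value $V^\pi_\lambda(\bar s)$ is the probability that the final state lies in $\rho^{-1}(g)$. The goal-reaching objective is $J^\pi_\lambda=\sum_{\bar s}\bar\mu(\bar s)V^\pi_\lambda(\bar s)$.

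A *segment* is a block of consecutive transitions of an episode. We call either all segments admissible, or only the *trailing* ones, which end with the episode. Every result below holds for both choices.

Let $\mathrm{num}_n(a,s,h,g)$ be the expected number of admissible segments, in an episode generated by $\lambda$ and $\pi_n$, that have length $h$, begin with $(s,a)$ and end in $\rho^{-1}(g)$. Put $\mathrm{den}_n(\bar s)=\sum_a\mathrm{num}_n(a,\bar s)$. The eUDRL recursion is

$$
\pi_{n+1}(a\mid\bar s)=\frac{\mathrm{num}_n(a,\bar s)}{\mathrm{den}_n(\bar s)},\tag{1}
$$

with the uniform distribution where the denominator vanishes. The initial policy $\pi_0>0$ does not depend on $\lambda$. We write $V_n=V^{\pi_n}_\lambda$ and $J_n=J^{\pi_n}_\lambda$.

### 2.2 Distractors

**Definition 1** (Distracted kernel). A *distractor* is a Markov kernel $T$ on a finite set $\mathcal C$. A *core* is a finite set $\mathcal E$ with maps $f:\mathcal E\times\mathcal A\to\mathcal E$ and $\rho:\mathcal E\to\mathcal G$. Together they define $\mathcal S=\mathcal E\times\mathcal C$, $\rho(e,c)=\rho(e)$ and
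$$
\lambda_0\big((e',c')\mid(e,c),a\big)=\mathbf 1\{e'=f(e,a)\}\,T(c'\mid c).
$$
We write $\omega_N(T)$ for the smallest positive value of $\prod_{t=1}^{N-1}T(c_t\mid c_{t-1})$ over all $c_0,\dots,c_{N-1}\in\mathcal C$.

Throughout, $\lambda_0$ has this form and $\lambda$ is an arbitrary kernel on $\mathcal S$ at distance
$$
\delta=\max_{s,a}\|\lambda(\cdot\mid s,a)-\lambda_0(\cdot\mid s,a)\|_1 .
$$
A *slip* is a transition of probability zero under $\lambda_0$. Under $\lambda$, each step is a slip with probability at most $\delta/2$. Coupling the two kernels step by step gives, for every policy,

$$
|V^\pi_\lambda-V^\pi_{\lambda_0}|\le N\delta/2.\tag{2}
$$

An extended state $((e,c),h,g)$ is *feasible* if some sequence of $h$ actions leads from $e$ into $\rho^{-1}(g)$ under $f$. The first actions of such sequences form the set $\mathcal O(\bar s)$ of *optimal* actions. The optimal objective $J^*$ of $\lambda_0$ is the $\bar\mu$-probability of the feasible states. An extended state is *critical* if it can be reached from a feasible state in $\operatorname{supp}\bar\mu$ by optimal actions and without slips.

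### 2.3 Layered Environments

Both of our constructions are *layered*. All episodes have horizon $N$. Every core state is either an absorbing *sink* or can be occupied at only one time. The goal map is $\rho(e,c)=e$, and only sinks are commanded.

We can then omit the horizon from the notation. We specify $\bar\mu$ by unnormalized weights, and call the corresponding unnormalized probability of a set of episodes its *weight*. At a non-sink state, for either choice of admissible segments, (1) becomes

$$
\pi_{n+1}(a\mid s,g)=\frac{\text{weight of episodes that play }a\text{ at }s\text{ and end in }g}{\text{weight of episodes that visit }s\text{ and end in }g}.\tag{3}
$$

Episodes count in (3) whatever their command was.

## 3 Optimality and Continuity for a Finite Number of Iterations

We first check that guarantees of Štrupl et al. (2025) extend to distracted kernels. The argument adapts theirs. Let $\tau$ and $\mu_{\min}$ be the smallest positive values of $T$ and $\bar\mu$.

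**Proposition 2** (Guarantees that survive a distractor). *Let $\delta\le\tau$.*

1. *For every $n\ge1$ there is a constant $C_n$, independent of $\lambda$, such that $|J_n-J^*|\le C_n\delta$. In particular, eUDRL is optimal at $\lambda_0$ from the first iteration on. Optimal actions at critical states have positive probability at every iteration.*
2. *If every critical state lies in $\operatorname{supp}\bar\mu$, then $\liminf_nJ_n\ge J^*-N^3\delta/\mu_{\min}$.*
3. *If every update is mixed with the uniform policy with weight $\chi>0$, then $J_n\ge J^*-N\chi-C_\chi\delta$ for all $n\ge2$, where $C_\chi$ is independent of $n$ and $\lambda$.*

**Proof.** Let $\bar s$ be critical. A segment counted in $\mathrm{num}_n(a,\bar s)$ with $a\notin\mathcal O(\bar s)$ contains a slip. An episode has at most $N$ segments of a given length, and it contains a slip with probability at most $N\delta/2$. Hence

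$$
\sum_{a\notin\mathcal O(\bar s)}\mathrm{num}_n(a,\bar s)\le N^2\delta/2,\qquad \mathrm{den}_n(\bar s)\le N.\tag{4}
$$

*1.* Suppose that $\pi_n$ gives probability at least $k_n>0$ to every optimal action at every critical state. Each such pair $(\bar s,a)$ lies on a successful slip-free episode, and transitions that are not slips have probability at least $\tau/2$. Thus
$$
\mathrm{num}_n(a,\bar s)\ge l_n:=\mu_{\min}(k_n\tau/2)^N.
$$
By (4) we may take $k_{n+1}=l_n/N$, and $\pi_{n+1}$ plays a non-optimal action at $\bar s$ with probability at most $N^2\delta/(2l_n)$. So feasible initial states have $V_{n+1}\ge1-N\delta/2-N^3\delta/(2l_n)$. Infeasible ones have value at most $N\delta/2$ by (2).

*2.* Put $b=N^2\delta/(2\mu_{\min})\ge\delta/2$. We show by induction on $h$ that $\liminf_nV_n(\bar s)\ge1-2hb$ at critical states of horizon $h$. We may assume $2hb<1$. Fix $Q$ with $b<Q<1-(2h-1)b$.

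By the induction hypothesis, or directly if $h=1$, every optimal action at $\bar s$ eventually has action value at least $Q$. Let $x_n=\pi_n(\mathcal O(\bar s)\mid\bar s)>0$. Counting the episodes that start at $\bar s$ and using (4), we get
$$
1/x_{n+1}\le1+(b/Q)/x_n .
$$
Therefore $\liminf x_n\ge1-b/Q$ and $\liminf V_n(\bar s)\ge Q-b$. Now let $Q$ increase to its upper limit.

*3.* Repeat part 1 with $k_n=\chi/|\mathcal A|$ for all $n\ge1$. Mixing adds at most $\chi$ to the probability of a non-optimal action. ∎

Any instability of the objective at $\lambda_0$ must therefore be purely asymptotic.

## 4 A Lower Bound That Holds at All Iterations

We now drop all assumptions on $\bar\mu$. Write $\omega=\omega_N(T)$.

### 4.1 Preliminary Lemma

**Lemma 3** (One-step estimate). *If $\bar\mu(\bar s_0)V_n(\bar s_0)>0$, then*
$$
V_{n+1}(\bar s_0)\ \ge\ \omega\left(1-\frac{N^2\delta}{2\bar\mu(\bar s_0)V_n(\bar s_0)}\right)-\frac{N\delta}{2}.
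$$

**Proof.** Write $\bar s_0=(s_0,h_0,g)$ and $D=\mathrm{den}_n(\bar s_0)\ge\bar\mu(\bar s_0)V_n(\bar s_0)$. Let $M_h(s,a,s')$ be the expected number of admissible segments of length $h$ that begin with the transition $(s,a,s')$ and end in $\rho^{-1}(g)$. Deleting the first transition preserves admissibility, so for $h\ge2$

$$
\sum_{s,a}M_h(s,a,s')\le\mathrm{den}_n(s',h-1,g).\tag{5}
$$

Consider the chain that starts at $(s_0,h_0)$, draws $(a,s')$ at $(s,h)$ with probability $M_h(s,a,s')/\mathrm{den}_n(s,h,g)$, and moves to $(s',h-1)$. It is well defined by (5). It draws its actions from $\pi_{n+1}$, and it always ends in $\rho^{-1}(g)$.

By (5) and induction, the chain visits $(s,h)$ with probability at most $\mathrm{den}_n(s,h,g)/D$. It therefore uses $(s,a,s')$ at horizon $h$ with probability at most $M_h(s,a,s')/D$. The expected number of segments that begin with a slip is at most $N^2\delta/2$. So the chain is slip-free with probability at least $1-N^2\delta/(2D)$.

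Take a slip-free path of the chain and delete its final state. The chain gives the remaining prefix probability at most $P$, the product of its action probabilities under $\pi_{n+1}$. Under $\lambda_0$ and $\pi_{n+1}$, the same prefix has probability $P$ times a product of $h_0-1$ positive entries of $T$. This is at least $\omega P$, and the prefix leads to the goal with certainty. Summing over prefixes gives
$$
V^{\pi_{n+1}}_{\lambda_0}(\bar s_0)\ge\omega\big(1-N^2\delta/(2D)\big).
$$
Now apply (2). ∎

### 4.2 The Main Theorem

**Theorem 4** (Uniform lower bound). *Let $\bar s_0$ be feasible with $\mu=\bar\mu(\bar s_0)>0$, and put $v=\min\{\omega,V^{\pi_0}_{\lambda_0}(\bar s_0)\}>0$. If $\delta\le\mu v/(4N^2)$, then*
$$
V_n(\bar s_0)\ge\omega-2N^2\delta/\mu\qquad\text{for all }n\ge2.
$$

**Proof.** By (2), $V_0(\bar s_0)\ge v/2$. Whenever $V_n(\bar s_0)\ge v/2$, Lemma 3 gives $V_{n+1}(\bar s_0)\ge3\omega/4-\omega/8\ge\omega/2$. Hence $V_n(\bar s_0)\ge\omega/2$ for all $n\ge1$. A second application of the lemma gives $V_{n+1}(\bar s_0)\ge\omega-N^2\delta/\mu-N\delta/2$. ∎

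If $T$ is deterministic, then $\omega=1$ and eUDRL stays nearly optimal forever. Otherwise the factor $\omega$ looks wasteful, since it allows for an agent that knows what to do on only one path of the distractor. We show next that eUDRL can produce exactly such an agent.

## 5 The Lower Bound Is Attained for Every Distractor

Fix $T$ and $N\ge2$. Let $c_0^*,\dots,c^*_{N-1}$ be a sequence of probability $\omega=\omega_N(T)$, and start the distractor at $c_0^*$.

### 5.1 The Environment

**The core.** The actions are $\mathrm{go},\mathrm{stop},1,2,3$. The sinks are $\mathsf G,\mathsf D,\mathsf X,\mathsf Y,\mathsf Z_1,\mathsf Z_2,\mathsf Z_3,\bot$.

There are two corridors $k_{i,1},\dots,k_{i,N-1}$, for $i\in\{0,1\}$. In a corridor, go leads to the next state, or to $\mathsf G$ from the last one. Every other action leads to $\bot$.

At the start states $r$ and $r'$, the actions go and stop lead to $k_{0,1}$, and the other three lead to $k_{1,1}$. From a further start state $b_{i,t}$, a path without choices leads to $k_{i,t}$ in $t$ steps.

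**The commands.** Their weights are given below for all $i,j,t$. The absolute constant $\varepsilon\le1/2$ is fixed in Lemma 6.

| start | $r$ | $r$ | $r$ | $r'$ | $b_{i,1}$ | $b_{i,t}$ |
|---|---|---|---|---|---|---|
| goal | $\mathsf G$ | $\mathsf D$ | $\mathsf X$ | $\mathsf Y$ | $\mathsf Z_j$ | $\mathsf D$ |
| weight | $\varepsilon\omega/32$ | $\varepsilon/4$ | $2\varepsilon$ | $3\varepsilon$ | $1$ | $1$ |

Only the first command is feasible. Let $W$ be the total weight, and let $\pi_0$ be uniform.

**The perturbation.** A reachable state $(k_{i,t},c)$ is *on-path* if $c=c_t^*$, and *off-path* otherwise. For $0<\alpha\le1/8$ and $0<\zeta\le1/2$, the kernel $\lambda$ has the following slips of the core. The distractor still follows $T$.

- At every start state, every action slips to $\mathsf D$ with probability $\alpha$.
- At $k_{i,1}$, the actions $1,2,3$ slip to $\mathsf X$ with probabilities $\alpha,2\alpha,0$, and to $\mathsf Y$ with probabilities $0,\alpha,2\alpha$. Action $j$ also slips to $\mathsf Z_j$ with probability $\alpha$.
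- At an on-path state $(k_{i,t},c)$, go slips to $\mathsf D$ with probability $\alpha\zeta^t$.
- At an off-path state $(k_{i,t},c)$, stop slips to $\mathsf D$ with probability $\alpha\zeta^t$ and to $\mathsf G$ with probability $\alpha$.

Thus $\delta\le8\alpha$.

The commands $\mathsf X$ and $\mathsf Y$ will chase each other between the corridors, and $\mathsf D$ and $\mathsf G$ will follow $\mathsf X$. While a corridor is deserted, its off-path states forget how to reach $\mathsf G$. They forget more than they can relearn when the traffic returns.

### 5.2 Preliminary Lemmata

**Lemma 5** (Supports). *Let $n\ge1$. At $k_{i,1}$, command $\mathsf Z_j$ plays $j$, command $\mathsf X$ plays only $1$ or $2$, and command $\mathsf Y$ plays only $2$ or $3$. Commands $\mathsf G$ and $\mathsf D$ play go at on-path states, and only go or stop at off-path states.*

**Proof.** The excluded actions cannot lead to the respective goals, so it suffices to show that the denominators in (3) are positive. By induction from $n=0$, the following actions always have positive probability, because each can lead to the goal of its command: action $j$ for $\mathsf Z_j$ at $k_{i,1}$, go for $\mathsf D$ on-path, and stop for $\mathsf D$ off-path. The episodes from the states $b_{i,t}$ that use these actions make all the required denominators positive. ∎

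Let $x_{i,n}$ be the probability that command $\mathsf X$ chooses corridor $i$ at $r$ under $\pi_n$. Define $y_{i,n}$ in the same way for $\mathsf Y$ at $r'$.

**Lemma 6** (Both corridors are often deserted). *There are absolute constants $\varepsilon,\varphi>0$ for which the following holds. The sequence $x_{i,n}$ does not depend on $\alpha$ or $\zeta$. It satisfies $x_{i,1}\ge2/5$ and $x_{i,n+1}\ge\frac34x_{i,n}$ for $n\ge1$. For both $i$ and every $\theta>0$, the set $\{n:x_{i,n}\le\theta\}$ has lower density at least $\varphi$.*

**Proof.** *The recursion.* Let $\beta_{i,n}(j)$ be the weight that plays $j\in\{1,2,3\}$ at $(k_{i,1},c)$, divided by $(1-\alpha)T(c\mid c_0^*)$. For $n=0$ it is constant in $j$. For $n\ge1$, Lemma 5 gives
$$
\beta_{i,n}(j)=1+2\varepsilon x_{i,n}\pi_n(j\mid k_{i,1},c,\mathsf X)+3\varepsilon y_{i,n}\pi_n(j\mid k_{i,1},c,\mathsf Y).
$$
By (3), the next policies of $\mathsf X$ and $\mathsf Y$ at this state are proportional to $(\beta_{i,n}(1),2\beta_{i,n}(2),0)$ and $(0,\beta_{i,n}(2),2\beta_{i,n}(3))$.

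For $n\ge1$, only episodes commanded to $\mathsf X$ lead from $r$ to $\mathsf X$, and only episodes commanded to $\mathsf Y$ start at $r'$. With $F(a,b)=(a+4b)/(a+2b)$ we obtain
$$
x_{i,n+1}\propto x_{i,n}F\big(\beta_{i,n-1}(1),\beta_{i,n-1}(2)\big),\qquad
y_{i,n+1}\propto y_{i,n}F\big(\beta_{i,n-1}(2),\beta_{i,n-1}(3)\big).
$$
Both distributions equal $(2/5,3/5)$ for $n=1,2$. By induction, they depend only on $\varepsilon$, and $\beta_{i,n}$ does not depend on $c$.

All $O(\cdot)$ terms below have absolute constants. For $n\ge1$,
$$
\beta_{i,n}=(1,1,1)+\varepsilon\big(\tfrac23x_{i,n},\ \tfrac43x_{i,n}+y_{i,n},\ 2y_{i,n}\big)+O(\varepsilon^2).
$$
Moreover, $\log F(1+a,1+b)=\log\frac53+\frac2{15}(b-a)+O(a^2+b^2)$. Put $\kappa=2\varepsilon/45$ and
$$
\xi_n=\log\frac{x_{1,n}}{x_{0,n}},\qquad\eta_n=\log\frac{y_{1,n}}{y_{0,n}},\qquad u_n=\tanh\frac{\xi_n}2,\qquad v_n=\tanh\frac{\eta_n}2 .
$$
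Then $u_n=x_{1,n}-x_{0,n}$ and $v_n=y_{1,n}-y_{0,n}$. Both change by $O(\varepsilon)$ per iteration, so the delay of one iteration contributes only $O(\varepsilon^2)$. For $n\ge2$ this gives

$$
\begin{aligned}
\xi_{n+1}-\xi_n&=\kappa(2u_n+3v_n)+O(\varepsilon^2),\\
\eta_{n+1}-\eta_n&=\kappa(3v_n-4u_n)+O(\varepsilon^2).
\end{aligned}\tag{6}
$$

Take $\varepsilon$ so small that both errors are at most $\kappa/10$ and $8\kappa\le\log\frac43$. The increments are then at most $8\kappa$ in absolute value, which gives $x_{i,n+1}\ge\frac34x_{i,n}$.

*The orbit spirals outward.* Let $H_n=8\log\cosh(\xi_n/2)+6\log\cosh(\eta_n/2)$. This function has bounded second derivatives, so (6) yields
$$
H_{n+1}-H_n=\kappa(8u_n^2+9v_n^2)+O(\varepsilon^2).
$$
If $H_n\ge H_2$, then $\max\{|u_n|,|v_n|\}\ge1/5$. For small $\varepsilon$ the increment is then at least $\kappa/4$. We fix such an $\varepsilon$ and conclude that $H_n\to\infty$.

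*For every $L$, the set $\{n:|\xi_n|\le L\}$ has density zero.* Fix $M$. If $n$ is large and $|\xi_n|\le L$, then $|\eta_n|$ is so large that $v$ keeps its sign and $|v|\ge0.9$ during the next $M$ iterations. By (6), $\xi$ then moves monotonically by at least $\kappa/2$ per iteration. So at most $4L/\kappa+1$ of these $M$ iterations have $|\xi|\le L$. Since $M$ is arbitrary, the claim follows.

*The set $\{n:\xi_n<0\}$ has positive lower density.* Otherwise, by the previous step, $\sum_{k\le n}(1-u_k)=o(n)$ along a subsequence of $n$. By (6),
$$
\eta_{k+1}-\eta_k\le\kappa\big(-0.9+4(1-u_k)\big).
$$
Hence there is $k_0=o(n)$ such that $v_k\le-0.9$ for $k_0\le k\le n$. On this range $\xi_k$ decreases by at least $\kappa/2$ per iteration, and $|\xi_{k_0}|=o(n)$. Thus $\xi_k<0$ for all but $o(n)$ indices $k\le n$, which is a contradiction.

Reversing all signs gives the same conclusion for $\{n:\xi_n>0\}$. Let $\varphi$ be the smaller of the two lower densities. Removing the density-zero set $\{n:|\xi_n|\le L\}$, for large $L$, proves the last assertion. ∎

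**Lemma 7** (The other commands follow). *Let $w_{i,n}$ be the weight of the episodes that start at $r$ with command $\mathsf G$ or $\mathsf D$ and choose corridor $i$. Then $w_{i,n}\le2\varepsilon x_{i,n}\le x_{i,n}$ for all $n\ge1$.*

**Proof.** For $n=1$ we have $w_{i,1}\le9\varepsilon/32\le2\varepsilon x_{i,1}$. Suppose that the claim holds for $n$.

Every episode from $r$ ends in $\mathsf D$ with probability between $\alpha$ and $2\alpha$, whatever its first action. The total weight at $r$ is at least $2\varepsilon$. So under $\pi_{n+1}$, command $\mathsf D$ chooses corridor $i$ with probability at most $(2\varepsilon x_{i,n}+w_{i,n})/\varepsilon$.

By Lemma 5, an episode from $r$ with command $\mathsf D$ ends in $\mathsf G$ with probability at least $(1-2\alpha)\omega\ge\omega/2$. An episode with command $\mathsf X$ never does. So under $\pi_{n+1}$, command $\mathsf G$ chooses corridor $i$ with probability at most $8w_{i,n}/(\varepsilon\omega)$.

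Multiplying these two bounds by the weights of the commands gives
$$
w_{i,n+1}\le\tfrac12\varepsilon x_{i,n}+\tfrac12w_{i,n}\le\tfrac32\varepsilon x_{i,n}\le2\varepsilon x_{i,n+1}.\qquad∎
$$

### 5.3 The Main Theorem

**Theorem 8** (Attainment). *For every $\alpha\in(0,1/8]$ and all sufficiently small $\zeta>0$,*
$$
\limsup_nV_n(r,c_0^*,\mathsf G)\le\omega+\alpha,\qquad\limsup_nJ_n\le(\omega+\alpha)J^*+4N\alpha .
$$

The core, the command distribution and the initial policy do not depend on $\alpha$ or $\zeta$. Only the kernel varies, and it tends to $\lambda_0$ as $\alpha\to0$.

**Proof.** Assume $\zeta\le\omega/(25W)$. Fix an off-path state $s=(k_{i,t},c)$, and let $\Gamma_n\le W$ be the total weight that plays go at $s$.

We claim that $\pi_n(\mathrm{stop}\mid s,\mathsf D)\ge1/5$ for all $n$. This holds for $n=0$. Suppose that it holds for $n$. The distractor takes the value $c$ at time $t$ with probability at least $\omega$. Hence the episodes from $b_{i,t}$ play stop at $s$ with weight at least $\omega/10$. After go, the probability of ending in $\mathsf D$ is at most $\sum_{t'>t}\alpha\zeta^{t'}\le2\alpha\zeta^{t+1}$. Therefore (3) gives

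$$
\pi_{n+1}(\mathrm{go}\mid s,\mathsf D)\le\frac{20\zeta}{\omega}\Gamma_n,\qquad
\pi_{n+1}(\mathrm{go}\mid s,\mathsf G)\le\frac{10}{\alpha\omega}\Gamma_n.\tag{7}
$$

The first bound is at most $4/5$. By Lemma 5, this proves the claim for $n+1$. Thus (7) holds for all $n$.

From the first iteration on, only commands $\mathsf D$ and $\mathsf G$ play go at $s$. By (7) and Lemma 7,
$$
\Gamma_{n+1}\le C\max\{\zeta,x_{i,n+1}\}\,\Gamma_n,\qquad C=\frac{20W+10/\alpha}{\omega}.
$$
The maximum never exceeds $1$, and by Lemma 6 it equals $\zeta$ on a set of lower density at least $\varphi$. Hence $\limsup_n\Gamma_n^{1/n}\le C\zeta^\varphi$. Neither $C$ nor $\varphi$ depends on $\zeta$, so this is less than $1$ for small $\zeta$. By (7), $\pi_n(\mathrm{go}\mid s,\mathsf G)\to0$ at every off-path state.

Now consider an episode with command $\mathsf G$. With probability $\omega$, the distractor follows $c^*$. Otherwise the agent can succeed only by playing go at the first off-path state, which has probability $o(1)$, or by slipping to $\mathsf G$ there. This proves the first bound. The other commands are infeasible and have value at most $4N\alpha$ by (2). ∎

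**Corollary 9** (The exact cost of a distractor). *For every distractor $T$ and every $N\ge1$,*
$$
\min\ \liminf_{\lambda\to\lambda_0}\ \liminf_{n\to\infty}\frac{J_n}{J^*}=\omega_N(T),
$$
*where the minimum is over all action sets, cores, initial distributions with $J^*>0$, and policies $\pi_0>0$. For $N\ge2$, the objective is asymptotically continuous at $\lambda_0$ for all these choices if and only if $T$ is deterministic.*

**Proof.** The lower bound is Theorem 4, summed over the feasible initial states. For $N\ge2$, it is attained by Theorem 8 with $\alpha\to0$. For $N=1$ we have $\omega_1(T)=1$, and (2) gives $J_n\le J^*+N\delta/2$. Finally, for $N\ge2$, the equality $\omega_N(T)=1$ holds exactly when every positive entry of $T$ equals $1$. ∎

For a distractor that shows $d$ fresh fair bits at each step, the guaranteed fraction is $2^{-d(N-1)}$.

## 6 Collapse with Feasible Commands

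The preceding example relies on infeasible commands, on a particular initial policy, and on a perturbation that depends on the distractor. We now remove the first feature together with either of the other two. The symbols in this section are independent of those in Section 5.

Fix $K\ge2$ and $\eta\in(0,1)$, and write $[K]=\{1,\dots,K\}$. The distractor is a die that is blank at time $0$, shows a uniform value $c\in[K]$ at time $1$, and then keeps that value. The horizon is $4$, so $\omega_4(T)=1/K$.

### 6.1 The Environment

An action consists of a *letter* in $[K]$ and a *bit*, yes or no. The sinks are $1,\dots,K$, $\mathsf D_1,\dots,\mathsf D_K$, $\bot$ and $\mathsf O$.

**The main task.** Each goal $g\in[K]$ is commanded from the start state $r$ with weight $1/K$. We call these the *main* episodes. They have two routes.

- The bit no at $r$ leads to a safe state, where letter $j$ leads to sink $j$.
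- The bit yes at $r$ leads through a waiting state to $u$, at time $2$. There, letter $j$ leads to $v_j$. At $v_j$, yes leads to sink $j$ and no leads to $\bot$.

**The visitors.** For each $j\in[K]$ there are two further commands.

| visitor | goal | entrance (at time 2) | cue |
|---|---|---|---|
| yes-visitor $j$ | $\mathsf D_j$ | $u$ | $c=j$ |
| no-visitor $j$ | $\bot$ | a state without choices that leads to $v_j$ | $c\ne j$ |

Each visitor has a private start state, which leads to a private *fork* at time $1$. The bit played at the fork selects one of two private *checkpoints*. At a checkpoint, yes leads to the visitor's goal and no leads to $\mathsf O$. Each checkpoint is also reached at time $2$, without choices, from a further start state with command $\mathsf O$.

These $6K$ auxiliary commands have weight $\nu=\eta/(6K)$ each. We also add a copy of the entrances and of the states $v_j$, which cannot be reached from $r$. All commands are feasible, so at $\lambda_0$ we have $J_n=1$ for every $n\ge1$.

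**The perturbations.** For $0<\gamma\le1/(10K)$, put
$$
b_1=\frac{\nu\gamma^2}{2K},\qquad\alpha=\frac{b_1}4,\qquad b_2=\frac{\nu\gamma\alpha}{2K},\qquad\kappa=\frac{\alpha b_2^2}{36K}.
$$
The following transitions override those of the core with the stated probabilities.

- At $r$, no leads to $\mathsf O$ with probability $\kappa$.
- At $v_j$ and its copy, yes leads to a uniform sink in $[K]$ with probability $\gamma$, and to $\mathsf D_j$ with probability $\kappa/2$. The bit no leads to a uniform sink in $[K]$ with probability $\alpha$.
- At a checkpoint, no leads to the visitor's goal with probability $\gamma$.

At the forks we consider two cases.

**(a)** If the visitor's cue holds, every action leads to its entrance with probability $\gamma$. The initial policy is an *arbitrary* $\pi_0>0$.

**(b)** With probability $\gamma$, yes leads to the visitor's entrance and no leads to the copy of that entrance. The initial policy is uniform except for each visitor at its fork. There it plays yes with probability $\frac12+\sigma$ if its cue holds, and with probability $\frac12-\sigma$ otherwise. The bias $\sigma\in(0,\frac12)$ is arbitrary.

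In both cases $\delta\le4\gamma$. In case (b), *the die has no effect on the core even under the perturbed kernel.*

### 6.2 Preliminary Lemma

Weights at times $t\ge1$ will be computed conditionally on the value $c$ of the die, unless stated otherwise.

**Lemma 10** (Visitors follow their cues). *For $n\ge1$, a yes-visitor $j$ that reaches its entrance plays letter $j$ and then yes. A no-visitor $j$ that reaches $v_j$ plays no. The weight with which a visitor reaches its entrance tends to $\nu\gamma$ if its cue holds, and to $0$ otherwise.*

**Proof.** The stated actions are the only ones that can lead to the visitor's goal. Wherever the visitor enters, its own episodes keep the denominator in (3) positive, by induction. The same holds in the copy. In case (a), the last assertion holds by definition.

In case (b), fix a visitor and $c$. Use $+$ for the bit that $\pi_0$ favors and $-$ for the other. Let $t_n^\pm$ be the probabilities of these bits at the fork, and let $y_n^\pm$ be the probabilities of yes at the corresponding checkpoints. By symmetry, $t_1^+=\frac12+\sigma$ and $y_1^\pm=1/(1+\gamma)$. For $n\ge1$, command $\mathsf O$ plays no at the checkpoints, so (3) gives

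$$
\frac1{y^\pm_{n+1}}=1-\gamma+\frac{\gamma}{y_n^\pm}\left(1+\frac1{(1-\gamma)t_n^\pm}\right).\tag{8}
$$

The bit $\pm$ succeeds with probability $(1-\gamma)\big(\gamma+(1-\gamma)y_n^\pm\big)+\gamma q$. Here $q$ is the success probability from the entrance, which equals that from its copy. The odds $t_n^+/t_n^-$ are multiplied by the ratio of these two success probabilities.

By induction we obtain $t_n^+\ge\frac12+\sigma$, $y_n^+\ge y_n^-$ and $y_n^+\ge\frac12$. The last inequality persists because (8) gives $1/y^+_{n+1}\le1+10\gamma\le2$. It now follows from (8) that
$$
\frac1{y^-_{n+1}}-\frac1{y^+_{n+1}}\ge\gamma\left(\frac1{t_n^-}-\frac1{t_n^+}\right)\ge8\gamma\sigma .
$$
So $y_n^+-y_n^-$ is bounded away from zero for $n\ge2$. The odds grow geometrically, and $t_n^+\to1$. ∎

### 6.3 The Main Theorem

**Theorem 11** (eUDRL learns to obey the die). *In both cases, and for every command $g\in[K]$, the probability that the agent goes to $u$, plays the letter shown by the die, and then plays yes tends to $1$. Consequently,*
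$$
V_n(r,g)\to\frac{1-\kappa/2}{K},\qquad\limsup_nJ_n\le\frac1K+\eta .
$$

The proof first shows that the correct behavior on the route through $u$ must at some point become very rare. Once it has been forgotten at both $u$ and $v_j$, it cannot return. The route then acts as a lottery that almost always produces some goal in $[K]$. Relabeling does not penalize producing the wrong one, so the lottery displaces the safe route.

**Proof.** By Lemma 10, for large $n$ the following holds for every $c$ and $g\in[K]$:

- Weight at least $b_1$ plays letter $c$ at $u$, plays yes at $v_c$, and ends in $g$.
- For each $j\ne c$, weight at least $b_2$ plays no at $v_j$ and ends in $g$.

Fix $c$ and $j\ne c$. Let $m_n$ be the weight of the main episodes that reach $v_j$, and put
$$
p_n=\max_{g\in[K]}\pi_n(\text{letter }j\mid u,c,g),\qquad z_n=\max_{g\in[K]}\pi_n(\text{yes}\mid v_j,c,g).
$$
The weight that plays yes at $v_j$ is at most $m_nz_n+o(1)$, and also at most $2$. The weight that plays letter $j$ at $u$ and ends in a given $g\in[K]$ is at most $m_n(z_n+\alpha)+o(1)$. By (3), for large $n$,

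$$
m_{n+1}\le p_{n+1}\le\frac{m_n(z_n+\alpha)}{b_1}+o(1),\qquad
z_{n+1}\le\frac{m_nz_n}{b_2}+o(1),\qquad
1-z_{n+1}\ge\frac{b_2}3 .\tag{9}
$$

*Step 1: the weight $m_n$ is small infinitely often.* In this step, $q_{g,n}$ and $\ell_n$ denote the unconditional weights of the main episodes that end in $g$ and in $\bot$. Let $s_{g,n}=\pi_n(\text{no}\mid r,g)$, which lies in $(0,1)$ by Proposition 2. For $n\ge1$, command $g$ plays letter $g$ at the safe state. Hence
$$
s_{g,n+1}=\frac{(1-\kappa)s_{g,n}}{Kq_{g,n}} .
$$
Put $\Phi_n=\frac1K\sum_g\log s_{g,n}\le0$. Since $\sum_gq_{g,n}\le1-\ell_n$, Jensen's inequality gives
$$
\Phi_{n+1}-\Phi_n\ge\log(1-\kappa)-\log(1-\ell_n)\ge\ell_n-2\kappa .
$$
As $\Phi_n$ is bounded above, $\ell_n\le3\kappa$ for infinitely many $n$. On the other hand, (9) shows that for large $n$
$$
\ell_n\ge\frac{m_n(1-z_n)(1-\alpha)}{K}\ge\frac{m_nb_2}{6K}.
$$
Thus $m_n\le18K\kappa/b_2=\alpha b_2/2$ for infinitely many $n$.

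*Step 2: the loss is permanent.* For a large such $n$, (9) gives $z_{n+1}\le\alpha/2+o(1)$ and $m_{n+1}\le b_2/4+o(1)$. So the pair $(z,m)$ enters the region $z\le\alpha$, $m\le b_2/2$ at arbitrarily late times. In this region, (9) gives
$$
z_{n+1}\le\alpha/2+o(1),\qquad m_{n+1}\le p_{n+1}\le m_n/2+o(1).
$$
The region is therefore eventually invariant, and $p_n\to0$. Since $j\ne c$ was arbitrary, every main command plays letter $c$ at $u$ with probability tending to $1$.

*Step 3: the agent plays yes at $v_c$.* Let $R_n$ be the weight that plays no at $v_c$. For large $n$ and all $g\in[K]$,
$$
\pi_{n+1}(\text{no}\mid v_c,c,g)\le\alpha R_n/b_1=R_n/4.
$$
No-visitor $c$ arrives with vanishing weight, so $R_{n+1}\le R_n/4+o(1)$. Hence $R_n\to0$, and these probabilities tend to $0$.

*Step 4: the lottery takes over.* Let $w_n=\min_g(1-s_{g,n})>0$. For each $c$, the main episodes reach $u$ with weight at least $w_n$. Average over $c$ and apply Steps 2 and 3. The weight that plays yes at $r$ and ends in a given $g$ is then at least $(1-o(1))(1-\kappa/2)w_n/K$. The weight that plays no and ends in $g$ is at most $(1-\kappa)(1-w_n)/K$. Therefore
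$$
\frac{w_{n+1}}{1-w_{n+1}}\ge(1-o(1))\,\frac{1-\kappa/2}{1-\kappa}\cdot\frac{w_n}{1-w_n},
$$
and $w_n\to1$. The limit of $V_n(r,g)$ follows. The auxiliary commands contribute at most $\eta$ to the objective. ∎

By Theorem 4, the limit $1/K$ is the worst possible for this die as $\gamma\to0$.

The timing of the die is decisive. Suppose that it is rolled before the episode begins, with the same core and the same slips. Then $\lambda_0$ is deterministic, and Theorem 4 gives $J_n\ge1-O(\gamma)$ uniformly in $n\ge2$, for any fixed $\pi_0>0$. In case (b), the same conclusion holds if the die is deleted from the state.

## 7 Related Work

We first discuss analyses of hindsight imitation, then work on exogenous noise, and finally the sources of our techniques.

### 7.1 UDRL and Hindsight Imitation

**Štrupl et al. (2025)** introduce the framework and the notion of asymptotic stability studied here. They also exhibit a stochastic kernel at which the objective is discontinuous already at the second iteration. Our kernels behave differently: every finite iterate is optimal and continuous there, and only the limit is discontinuous. Their support condition enters as a way of bounding visitation probabilities. Proposition 2 and Corollary 9 show that, once a distractor is present, this condition remains sufficient and cannot simply be dropped.

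**Brandfonbrener et al. (2022)** bound the error of one round of return-conditioned supervised learning, assuming coverage and near-determinism of the whole state. The instability found here is invisible in any fixed number of rounds.

**Paster et al. (2022), Štrupl et al. (2022a) and Eysenbach et al. (2022)** show that conditioning on outcomes can be suboptimal, and that iterating it need not help. In their examples, randomness has a substantial effect on the outcome. In ours, that effect tends to zero while the loss does not.

**Štrupl et al. (2022b) and Brun and Sun (2026)** prove convergence to optimal values for reward-weighted regression and success conditioning in stochastic environments. These updates do not pass episodes from one command to another. Both of our constructions depend on that exchange.

### 7.2 Exogenous Noise

Exogenous state variables were studied by Dietterich et al. (2018). Definition 1 is a fully observed case of the exogenous block MDP of **Efroni et al. (2022)**, whose work is the closest to our question. They explore nearly deterministic cores using multistep inverse models, with sample complexity independent of the size of the distractor's state space. They stress that their proof uses open-loop data collection, and they leave the behavior of related inverse-model methods under exogenous noise to future work. The eUDRL recursion also fits a multistep inverse model, but it then collects data with that model. Our results quantify the worst-case effect of this feedback.

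Imitation learners are known to copy spurious correlations from demonstrations (de Haan et al., 2019). In Theorem 11 there is no external demonstrator, and the recursion builds the harmful correlation itself.

### 7.3 Techniques

The chain in Lemma 3 is a variant of the classical construction of a Markov policy from an occupation measure (Derman and Strauch, 1966). The outward spiral in Lemma 6 follows the pattern known for multiplicative weights in zero-sum games (Bailey and Piliouras, 2018). The logarithmic potential in Theorem 11 is of the kind used for multiplicative likelihood updates (Cover, 1984).

## 8 Conclusion

Randomness that is irrelevant to a task can still destabilize eUDRL. It leaves every finite iterate optimal and continuous, but it reduces the asymptotic guarantee to exactly the probability of the distractor's least likely path. The loss can occur with feasible commands and from every positive initial policy. It can also occur when the distractor remains independent of the core after the perturbation. Starting episodes from all critical states prevents it, and so does mixing each update with a uniform policy.

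These are worst-case results for the exact tabular recursion. The constructions use slip probabilities of very different orders, and they do not show how quickly or how often the effect appears with sampled data and function approximation. We also leave open whether a perturbation independent of the distractor, as in case (b) of Theorem 11, can cause a collapse when the distractor is redrawn at every step.
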